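# Iterate Averaging Breaks H-Duality: Sharp Bounds on the Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

H-duality pairs each fixed-step first-order method with its anti-transpose. Kim, Ozdaglar, Park, and Ryu showed that, for smooth convex functions, a function-value rate proved with a standard energy function is also a squared-gradient rate of the H-dual. In this paper, we ask what survives when such a proof is followed by one use of Jensen's inequality, so that the method reports a weighted average of its gradient steps. If this argument gives an $N$-step method the rate $\rho$, we prove that its H-dual has rate at most $8N^2\rho$. Examples in the plane show that the factor $N^2$ is of the right order. There are even averaged methods with the asymptotically optimal rate $(2+o(1))/N^2$ whose H-duals have no polynomial rate of convergence. For a momentum family containing gradient descent and Nesterov's method, and for arbitrary averaging weights, we determine the worst-case rate of the H-dual up to absolute constants. It is at most a constant times the $2/3$ power of the true primal rate, and this exponent is sharp. In continuous time, we give an averaged accelerated flow whose H-dual has no guarantee independent of the smoothness constant.

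## 1 Introduction

Accelerated methods for smooth convex minimization come in two kinds. Nesterov's fast gradient method (FGM) [2] and OGM [3] make the function value small, whereas OGM-G [4] makes the gradient small. Kim, Ozdaglar, Park, and Ryu [1] connected the two kinds through *H-duality*. If a function-value rate is proved with a certain energy function, then reflecting the stepsize matrix in its anti-diagonal gives a method that reduces the squared gradient norm at the same rate.

The hypothesis of that theorem concerns the proof of the rate, so one may ask what else the proof can be allowed to contain. One of the most common additions in convex optimization is a final application of Jensen's inequality, which passes from the iterates to their average. It costs nothing on the primal side, and one might expect the duality to absorb it.

**Contribution.** We show that the H-dual of averaging is a homotopy method, and that it can be far slower than the primal method. For the methods certified by the energy function of [1], the largest loss relative to the Jensen bound is of order $N^2$. A loss of $N^{2-o(1)}$ occurs even when the averaged method is asymptotically optimal (Theorem 1). For the momentum family dualized in [1], with parameters $t_k\ge1$, we prove a sharp two-thirds law between the true worst-case rates (Theorem 2). For an accelerated flow, the loss is unbounded over functions with Lipschitz gradient (Theorem 3). Our lower bounds come from explicit functions in one or two dimensions, so no better analysis of the H-dual can remove them.

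### 1.1 Preliminaries and notation

Except in Section 4, $f\colon\mathbb R^d\to\mathbb R$ is convex and $1$-smooth, with $f_\star=\inf f>-\infty$. Other smoothness constants follow by scaling. Write $x^+=x-\nabla f(x)$ and $(a)_+=\max\{a,0\}$, and let $\iota_\Omega$ be the indicator function of a set $\Omega$.

Matrices are indexed from $0$. The fixed-step first-order method (FSFOM) with lower triangular $H\in\mathbb R^{N\times N}$ is

$$x_{k+1}=x_k-\sum_{i=0}^kH_{ki}\nabla f(x_i),\qquad k=0,\dots,N-1.\tag{1}$$

Its H-dual is the FSFOM with $H^A_{ki}=H_{N-1-i,\,N-1-k}$, whose iterates we call $y_k$. The *worst-case rates* $\mathcal P(H)$ and $\mathcal G(H^A)$ are the smallest constants such that

$$f(x_N)-f_\star\le\mathcal P(H)\,\tfrac12\|x_0-x_\star\|^2,\qquad \tfrac12\|\nabla f(y_N)\|^2\le\mathcal G(H^A)\,\big(f(y_0)-f_\star\big)$$

for all dimensions, functions, and starting points. The first inequality assumes a minimizer $x_\star$. The least possible value of $\mathcal P(H)$ is $(2+o(1))/N^2$ [3, 6].

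We use the standard fact [7] that the $1$-smooth convex functions are exactly the Moreau envelopes $f(x)=\min_z\{\varphi(z)+\frac12\|x-z\|^2\}$ of closed proper convex functions $\varphi$. The two functions have the same infimum and minimizers, $f\le\varphi$, and

$$\gamma\in\partial\varphi(\zeta)\iff\gamma=\nabla f(\zeta+\gamma),\qquad f(x)=\varphi(x^+)+\tfrac12\|\nabla f(x)\|^2.\tag{2}$$

### 1.2 Prior works

H-duality grew out of the performance estimation approach [8, 9]. Since [1], it has been extended to mirror descent [10], fixed-point problems [11], composable stepsize schedules [12], and further patterns of multipliers [13]. Grimmer, Jo, and Park [14] proved that OGM-G is optimal among FSFOMs. Vernimmen et al. [15] describe the H-dual as a transposed linear system run backward in time, and our Lemma 1 is a calculation of that kind.

The closest work is by Shu and Wang [16]. They show that a method and its H-dual give the same output on quadratics, and they transform general certificates subject to a sign condition. They also point out that worst-case rates are not always preserved. Yoon and Grimmer [17] characterize the optimal fixed-point methods whose H-duals are optimal. Thus it is already known that H-duality can fail. Our subject is the size of the failure under averaging, for which we know of no earlier bounds.

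Averaging is classical [18]. Luner and Grimmer [19] showed that it does not improve the worst case of gradient descent for several standard stepsize rules. The deformation that appears in our dual methods is the Newton homotopy of numerical continuation [20]. Our upper bounds adapt the change of variables and the dual energy function of [1], and our primal lower bounds use Huber-type functions as in [8, 9].

## 2 H-duality under averaging

We begin with gradient descent, then identify the H-dual of a general averaged method and state the first main theorem.

### 2.1 Asymmetry for averaged gradient descent

Take $N$ steps of gradient descent with stepsize $1$ and report the mean of the $N$ new points. The H-dual of this FSFOM is

$$y_{k+1}=y_k-\nabla f(y_k)+\Big(1-\frac{k+1}N\Big)\nabla f(y_0).\tag{3}$$

**Proposition 1.** *For this method and $N\ge2$,*

$$N\le\frac1{\mathcal P(H)}\le N+2,\qquad 3\Big(\frac N2\Big)^{2/3}\le\frac1{\mathcal G(H^A)}\le3\Big(\frac N2\Big)^{2/3}+2.$$

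The proof is in Appendix C.3, but the exponent is easy to explain. Start on a quadratic piece with slope $1$, followed by a linear piece of slope $\theta$. Method (3) lowers the gradient by only $1/N$ per step, so it reaches the linear piece with about $\theta N$ steps left. In those steps it travels about $N\theta^2/2$. An initial gap of about $(1+N\theta^3)/2$ therefore suffices to keep the final gradient at $\theta$. The worst choice is $\theta\asymp N^{-1/3}$.

### 2.2 The H-dual of averaging is a homotopy

Fix $0<u_0\le\dots\le u_{N-1}$, and put $u_{-1}=0$ and $t_k=u_k-u_{k-1}$. Any fixed-step rule for the query points $x_0,\dots,x_{N-1}$ can be written as

$$u_kx_k=u_{k-1}x_{k-1}^++t_kx_0-\sum_{i<k}K_{ki}\nabla f(x_i),\tag{4}$$

where $K$ is lower triangular and we set $K_{kk}=u_k$. We call $(u,K)$ a *certified base* if

$$K+K^\top\succeq tt^\top.\tag{C}$$

This is condition (C1) of [1] for the output $x_N=x_{N-1}^+$ and $u_N=u_{N-1}$ (see Appendix A.1). For that output, the theorem of [1] gives the rate $1/u_{N-1}$ to both the method and its H-dual.

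Now take *weights* $w_0,\dots,w_{N-1}\ge0$ with sum $1$. Let $H_w$ be the FSFOM that queries the points (4) and reports $x_N=\sum_kw_kx_k^+$. Define

$$c_i=\sum_{k<i}w_k\quad(0\le i\le N),\qquad \rho=\sum_{k=0}^{N-1}\frac{w_k}{u_k}.$$

It is convenient to index a run of $H_w^A$ backward. For $0\le i\le N$, put

$$\zeta_i=y_{N-i}^+,\qquad\gamma_i=\nabla f(y_{N-i}),\qquad e_i=\gamma_i-c_i\gamma_N,$$

$$p_i=\sum_{k=i}^{N-1}\frac{e_k-e_{k+1}}{u_k},\qquad q_i=\sum_{k=i}^{N-1}t_kp_k.$$

The run starts at index $N$, where $e_N=p_N=q_N=0$, and ends at index $0$.

**Lemma 1.** *For $0\le i<N$,*

$$D_i:=\zeta_{i+1}-\zeta_i=\sum_{k\ge i}K_{ki}p_k,\tag{5}$$

$$e_i=u_ip_i+q_{i+1}=u_{i-1}p_i+q_i.\tag{6}$$

*In particular, $q_0=\nabla f(y_N)$. Conversely, any pairs $(\zeta_i,\gamma_i)$ with $\gamma_i\in\partial\varphi(\zeta_i)$ that satisfy (5) describe the run of $H_w^A$ on the envelope of $\varphi$ from $y_0=\zeta_N+\gamma_N$.*

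The weights enter (5) only through $e_i$, which is a subgradient of the tilted function $\varphi-c_i\langle\nabla f(y_0),\cdot\rangle$. The H-dual therefore tracks the equation $\nabla f(y)=c\nabla f(y_0)$ as $c$ falls from $1$ to $0$. Without averaging, $c$ falls to $0$ at the first step.

### 2.3 Averaged H-duality theorem

**Theorem 1.**

*(i) For every certified base and all weights,*

$$\mathcal P(H_w)\le\rho,\qquad\mathcal G(H_w^A)\le8N^2\rho.$$

*(ii) For every fixed integer $J\ge2$ and all large $N$, there are a certified base and weights with*

$$\rho=O\big(N^{-2+2/J}\big),\qquad\mathcal G(H_w^A)=\Omega\big(N^{2/J}\big),$$

*where the constants depend only on $J$.*

*(iii) For all large $N$, there are a certified base and weights with*

$$\rho\le\frac{2+o(1)}{N^2},\qquad\mathcal G(H_w^A)\ge2^{-16\sqrt{\log_2N}-19}=N^{-o(1)}.$$

*The lower bounds in (ii) and (iii) hold already in dimension two.*

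Part (ii) shows that the factor $N^2$ in (i) has the right order, and that the dual rate can diverge while the primal rate is nearly optimal. In (iii), the base alone and its H-dual both have rate $(2+o(1))/N^2$. Moving a vanishing amount of weight to earlier points preserves the primal rate, including its leading constant, and leaves the H-dual with no polynomial rate.

### 2.4 Proof outline of Theorem 1

The primal bound is Jensen's inequality. For the dual bound, we anchor the energy function of [1] at an arbitrary iterate $\zeta_j$ and obtain

$$\tfrac12\|q_j\|^2\le Q_j:=\sum_{i=j}^{N-1}\langle D_i,p_i\rangle\le\sum_{i=j}^{N-1}\frac{w_i}{u_i}\langle\gamma_N,\zeta_{i+1}-\zeta_j\rangle.\tag{7}$$

Condition (C) also bounds each displacement $D_i$ in terms of $\max_jQ_j$, which closes the estimate.

For the lower bounds, $\varphi$ is essentially the indicator of the region above a convex polygonal curve, and the tilt acts as gravity. The base alternates accelerated steps with blocks of undamped momentum. During accelerated steps, $q$ records the slope of the current edge. During a block, the H-dual subtracts this recorded slope from its gradients. If gravity weakens between the two phases, it subtracts too much and accelerates uphill. The resulting momentum carries it onto a much steeper edge, and the cycle repeats. Each cycle multiplies the force by a large factor $\beta$, so about $\log_\beta N$ cycles undo the progress of the method.

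The full proofs are in Appendices A and B.

## 3 A two-thirds law for momentum methods

The bases in Theorem 1(ii) and (iii) are designed to amplify the effect of the tilt. Standard momentum methods lose less, and we can say how much.

### 3.1 The two-thirds law

Let $t_k\ge1$ and $t_k^2\le2u_k$ for all $k$, where $u_k=\sum_{i\le k}t_i$, and consider

$$x_k=\frac{u_{k-1}x_{k-1}^++t_kv_k}{u_k},\qquad v_k=x_0-\sum_{i<k}t_i\nabla f(x_i).\tag{8}$$

Here $K_{ki}=t_kt_i$ for $i<k$, so (C) holds. These are the steps of the generalized OGM [5] dualized in [1, Corollary 1]. They include gradient descent ($t_k=1$), FGM ($t_k^2=u_k$), and OGM without its special last step ($t_k^2=2u_k$). Define

$$\Gamma=\max_{0\le k<N}\min\Big\{c_{k+1}^2,\frac1{u_k}\Big\}.$$

**Theorem 2.** *For every base (8) with $t_k\ge1$ and $t_k^2\le2u_k$, and for all weights,*

$$\tfrac13\Gamma\le\mathcal G(H_w^A)\le264\,\Gamma,\qquad\tfrac14\Gamma^{3/2}\le\mathcal P(H_w)\le9\,\Gamma.$$

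*The lower bounds hold already in dimension one. Consequently,*

$$\tfrac1{27}\,\mathcal P(H_w)\le\mathcal G(H_w^A)\le700\,\mathcal P(H_w)^{2/3}.$$

The last display compares true worst-case rates. It applies however a primal guarantee was proved.

### 3.2 Proof outline of Theorem 2

For the base (8), Lemma 1 becomes

$$D_i=e_i+(t_i-1)q_{i+1},\qquad q_i=\Big(1-\frac{t_i}{u_i}\Big)q_{i+1}+\frac{t_i}{u_i}e_i.\tag{9}$$

The tilted function value plus $\frac12u_{i-1}\|q_i\|^2$ does not increase along this recursion, which rules out the amplification of Section 2.4. We use this energy until the remaining tilt is of order $\sqrt\Gamma$, and a localized form of (7) afterward. The lower bound on $\mathcal G$ uses the function described in Section 2.1. The details are in Appendix C.

### 3.3 Applications

**Example 1.** Take $t_k=k+1$ and $\varepsilon\in[1/N,1]$. Put weight $\varepsilon$ on the index $k=\lceil1/\varepsilon\rceil-1$ and the rest on the last index. Since $\frac12\varepsilon^{-2}\le u_k\le3\varepsilon^{-2}$,

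$$\mathcal P(H_w)\le\frac2{N^2}+2\varepsilon^3,\qquad\mathcal G(H_w^A)\ge\frac{\varepsilon^2}9.$$

For $\varepsilon=N^{-2/3}$, the rates are $\Theta(N^{-2})$ and $\Theta(N^{-4/3})$. Thus the exponent $2/3$ is attained at the accelerated rate, as well as at the rate of Proposition 1.

**Example 2.** Take FGM with uniform weights, so that $u_k\asymp(k+1)^2$ and $c_k=k/N$. Then $\Gamma\asymp1/N$, and the H-dual has the same order of convergence as gradient descent. The primal rate is $\Theta(N^{-4/3})$, by (20) and (21) below with $k=\lfloor N^{1/3}\rfloor$.

## 4 Averaging in continuous time

The continuous-time guarantees in [1] do not involve a smoothness constant. After averaging, the H-dual may have no guarantee of this kind.

Fix $r>3$ and $T>0$, and let $f$ be convex with Lipschitz gradient. Consider

$$\ddot X+\frac rt\dot X+\nabla f(X)=0,\quad X(0)=x_0,\quad\dot X(0)=0,\qquad\bar X=\int_0^T\frac{2t}{T^2}X(t)\,dt.\tag{10}$$

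If a minimizer exists, [21, Theorem 5] gives $\int_0^\infty t(f(X(t))-f_\star)\,dt\le\frac{(r-1)^2}{2(r-3)}\|x_0-x_\star\|^2$. By Jensen's inequality,

$$f(\bar X)-f_\star\le\frac{(r-1)^2}{(r-3)T^2}\|x_0-x_\star\|^2.$$

The H-dual, derived in Appendix D, has the time-reversed friction of [1] together with a tilt:

$$\ddot Y+\frac r{T-t}\dot Y+\nabla f(Y)=\Big(1-\frac tT\Big)^2\nabla f(y_0),\qquad Y(0)=y_0,\quad\dot Y(0)=0.\tag{11}$$

**Theorem 3.** *For every $r>3$, $T>0$, and $C>0$, there are a convex $f\colon\mathbb R\to\mathbb R$, with Lipschitz gradient and a minimizer, and a point $y_0$ such that the solution of (11) has a limit $Y(T)$ and*

$$\tfrac12|f'(Y(T))|^2>C\,\big(f(y_0)-f_\star\big).$$

## 5 Conclusion

One application of Jensen's inequality is enough to separate the worst-case rates of a method and its H-dual. For certified bases, the largest loss relative to the Jensen bound is of order $N^2$. For the momentum family (8), the loss follows a two-thirds law. An extension of the H-duality theorem that preserves rates must therefore exclude this common proof step, or change the dual method or the performance criterion. It remains open whether the lower bound $N^{-o(1)}$ in Theorem 1(iii) can be raised to a constant.

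## References

[1] J. Kim, A. Ozdaglar, C. Park, and E. K. Ryu. Time-reversed dissipation induces duality between minimizing gradient norm and function value. *NeurIPS*, 2023.

[2] Y. Nesterov. A method for solving the convex programming problem with convergence rate $O(1/k^2)$. *Dokl. Akad. Nauk SSSR*, 1983.

[3] D. Kim and J. A. Fessler. Optimized first-order methods for smooth convex minimization. *Math. Program.*, 2016.

[4] D. Kim and J. A. Fessler. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. *J. Optim. Theory Appl.*, 2021.

[5] D. Kim and J. A. Fessler. Generalizing the optimized gradient method for smooth convex minimization. *SIAM J. Optim.*, 2018.

[6] Y. Drori. The exact information-based complexity of smooth convex minimization. *J. Complexity*, 2017.

[7] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2nd edition, 2017.

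[8] Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.*, 2014.

[9] A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 2017.

[10] J. Kim, C. Park, A. Ozdaglar, J. Diakonikolas, and E. K. Ryu. Mirror duality in convex optimization. arXiv:2311.17296, 2023.

[11] T. Yoon, J. Kim, J. J. Suh, and E. K. Ryu. Optimal acceleration for minimax and fixed-point problems is not unique. *ICML*, 2024.

[12] B. Grimmer, K. Shu, and A. L. Wang. Composing optimized stepsize schedules for gradient descent. arXiv:2410.16249, 2024.

[13] Jungbin Kim. A proof of the exact convergence rate of gradient descent. arXiv preprint, 2024.

[14] B. Grimmer, S. Jo, and C. Park. On minimax optimality and uniqueness of fixed-step first-order methods for smooth convex optimization. arXiv:2609.07671, 2026.

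[15] P. Vernimmen, F. Glineur, B. Goujaud, and A. B. Taylor. Limited-memory first-order methods: identification, reconstruction, H-duality and application to optimized methods. arXiv:2611.21611, 2026.

[16] K. Shu and A. L. Wang. A unified theory of H-duality in first-order methods. arXiv:2609.03281, 2026.

[17] T. Yoon and B. Grimmer. A theory of composition and duality of extremal optimal fixed-point algorithms. arXiv:2605.02231, 2026.

[18] B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 1992.

[19] A. Luner and B. Grimmer. On averaging and extrapolation for gradient descent. arXiv:2402.12493, 2024.

[20] E. L. Allgower and K. Georg. *Numerical Continuation Methods: An Introduction*. Springer, 1990.

[21] W. Su, S. Boyd, and E. J. Candès. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. *J. Mach. Learn. Res.*, 2016.

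## A Proofs of Lemma 1 and Theorem 1(i)

### A.1 The primal method

Write $g_k=\nabla f(x_k)$ and $z_k=x_k^+$. Then (4) reads

$$u_kz_k-u_{k-1}z_{k-1}=t_kx_0-\sum_{i\le k}K_{ki}g_i.\tag{12}$$

Since $g_k\in\partial\varphi(z_k)$,

$$u_k(\varphi(z_k)-f_\star)-u_{k-1}(\varphi(z_{k-1})-f_\star)\le\langle g_k,\,u_kz_k-u_{k-1}z_{k-1}-t_kx_\star\rangle.$$

Sum these inequalities, use (12), and put $s_k=\sum_{i\le k}t_ig_i$. This gives

$$u_k(\varphi(z_k)-f_\star)\le\langle s_k,x_0-x_\star\rangle-\sum_{i\le l\le k}K_{li}\langle g_l,g_i\rangle.\tag{13}$$

By (C), the last sum is at least $\frac12\|s_k\|^2$, so the right side is at most $\frac12\|x_0-x_\star\|^2$. Jensen's inequality and $f\le\varphi$ now give $\mathcal P(H_w)\le\rho$.

**Relation to (C1).** By [1, Appendix A], condition (C1) is the nonnegativity of a quadratic form $\mathbf U$ in $g_0,\dots,g_N$. Substituting $x_k=z_k+g_k$ into that form gives

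$$\mathbf U=\sum_{k=0}^N\langle g_k,\,t_kx_0+u_{k-1}z_{k-1}-u_kz_k\rangle-\tfrac12\|s_N\|^2-\tfrac{u_N}2\|g_N\|^2.$$

For $x_N=z_{N-1}$ and $u_N=u_{N-1}$, this equals

$$\sum_{i\le k<N}K_{ki}\langle g_k,g_i\rangle-\tfrac12\|s_{N-1}\|^2+\tfrac{u_N}2\|g_N\|^2.$$

It is nonnegative exactly when (C) holds.

### A.2 Proof of Lemma 1

By (12), $z_k=x_0-\sum_iW_{ki}g_i$, where $W_{ki}=u_k^{-1}\sum_{l\le k}K_{li}$. Hence $x_k=x_0-\sum_iX_{ki}g_i$ with

$$X_{ki}=W_{ki}-\delta_{ki}\quad(k<N),\qquad X_{Ni}=\sum_kw_kW_{ki}.$$

We have $(H_w)_{ki}=X_{k+1,i}-X_{ki}$ and $X_{0i}=0$. The recursion of the H-dual is therefore

$$y_{N-1-i}-y_{N-i}=\sum_{k<N}(X_{k+1,i}-X_{ki})\gamma_{k+1}=X_{Ni}\gamma_N+\sum_{k<N}X_{ki}(\gamma_k-\gamma_{k+1}).$$

Adding $\gamma_i-\gamma_{i+1}$ to both sides gives the equivalent equation

$$D_i=\sum_kW_{ki}(\gamma_k-\gamma_{k+1}+w_k\gamma_N)=\sum_kW_{ki}(e_k-e_{k+1})=\sum_lK_{li}p_l.$$

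This is (5). The converse follows from this equivalence and (2). Summing $e_i=\sum_{k\ge i}u_k(p_k-p_{k+1})$ by parts gives (6). ∎

### A.3 The dual upper bound

Let $B_{j,i}=\varphi(\zeta_j)-\varphi(\zeta_i)+\langle\gamma_i,\zeta_i-\zeta_j\rangle$, which is nonnegative by convexity.

**Lemma 2.** *For $0\le j<m\le N$,*

$$\sum_{i=j}^{m-1}\langle D_i,p_i\rangle\le\langle\zeta_m-\zeta_j,p_m\rangle-\frac{B_{j,m}}{u_{m-1}}+\sum_{i=j}^{m-1}\frac{w_i}{u_i}\langle\gamma_N,\zeta_{i+1}-\zeta_j\rangle.$$

*Proof.* By summation by parts, the left side equals

$$\langle\zeta_m-\zeta_j,p_m\rangle+\sum_{i=j}^{m-1}\frac1{u_i}\big\langle w_i\gamma_N-(\gamma_{i+1}-\gamma_i),\,\zeta_{i+1}-\zeta_j\big\rangle.$$

The subgradient inequality at $\zeta_i$ gives $\langle\gamma_{i+1}-\gamma_i,\zeta_{i+1}-\zeta_j\rangle\ge B_{j,i+1}-B_{j,i}$. Since $B_{j,j}=0$, $B_{j,i}\ge0$, and $1/u_i$ is nonincreasing,

$$\sum_{i=j}^{m-1}\frac{B_{j,i+1}-B_{j,i}}{u_i}\ge\frac{B_{j,m}}{u_{m-1}}.\qquad∎$$

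By (5) and (C), $Q_j=\sum_{k\ge i\ge j}K_{ki}\langle p_k,p_i\rangle\ge\frac12\|q_j\|^2$. Together with Lemma 2 for $m=N$, this proves (7).

Let $Q=\max_jQ_j$, with $Q_N=0$. Fix $i$, and write

$$D_i=u_ip_i+2\sqrt{u_i}\,b,\qquad a=\sqrt{u_i}\,p_i+b,$$

where $b$ depends only on $p_{i+1},\dots,p_{N-1}$. Then $Q_i-\|a\|^2=Q_{i+1}-\|b\|^2$. This number is the minimum of the quadratic form $Q_i$ over $p_i$, so it is nonnegative by (C). Therefore

$$\|D_i\|=\sqrt{u_i}\,\|a+b\|\le2\sqrt{u_iQ}.$$

It follows that $\|\zeta_{i+1}-\zeta_j\|\le2N\sqrt{u_iQ}$ for $j\le i$. By (7) and Cauchy–Schwarz,

$$Q\le2N\|\gamma_N\|\sqrt Q\sum_i\frac{w_i}{\sqrt{u_i}}\le2N\|\gamma_N\|\sqrt{\rho Q}.$$

Thus $\frac12\|\gamma_0\|^2\le Q\le4N^2\rho\|\gamma_N\|^2\le8N^2\rho\,(f(y_0)-f_\star)$. ∎

## B Proof of Theorem 1(ii) and (iii)

### B.1 A one-step energy inequality

The following algebraic fact is also used in Appendix C. It holds in every dimension, and hence for each coordinate separately.

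**Lemma 3.** *If (9) holds at index $i$, with $t_i\ge1$ and $t_i^2\le2u_i$, then*

$$\tfrac12u_{i-1}\|q_i\|^2-\tfrac12u_i\|q_{i+1}\|^2\le\langle e_i,D_i\rangle.$$

*Proof.* Put $t=t_i$, $q=q_{i+1}$, $\delta=e_i-q$, and $\kappa=t^2/(2u_i)\le1$. The right side minus the left side is

$$t\|q\|^2+\langle q,\delta\rangle+(1-\kappa)\|\delta\|^2+\tfrac t2\|q_i\|^2.$$

Since $\kappa\delta=\frac t2(q_i-q)$, this equals

$$\tfrac t2\big(\|q\|^2+\langle q,q_i\rangle+\|q_i\|^2\big)+(1-\kappa)\big(\langle q,\delta\rangle+\|\delta\|^2\big)\ge\Big(\frac{3t}8-\frac14\Big)\|q\|^2\ge0.\qquad∎$$

### B.2 The construction

**Proposition 2.** *Let $J,m\ge1$ and $\beta\ge4$ be integers, and let $\varepsilon\in(0,1]$. Put*

$$M=2^Jm,\qquad n=24\beta M,\qquad N_0=N-(J+1)(n+M).$$

*If $N_0>M$ and $\beta^J\ge N$, there are a certified base and weights with*

$$\rho\le\frac2{N_0^2}+\frac{2\varepsilon}{m^2},\qquad\mathcal G(H_w^A)\ge\frac{\beta^2\varepsilon^2}{8\cdot16^J}.$$

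*The lower bound holds in dimension two.*

*Proof.* We define the method, construct a solution of (5), and then give a convex function that produces this solution.

**The base.** Divide the indices $0,\dots,N-1$ into $N_0$ *regular* indices and $J+1$ *blocks* $\mathcal B_0,\dots,\mathcal B_J$. Each block consists of $n+M$ consecutive indices, and $\mathcal B_j$ comes immediately after the $(2^{J-j}m)$-th regular index.

Set $t_i=r$ at the $r$-th regular index and $t_i=0$ in the blocks. After $r$ regular indices, $u_i=r(r+1)/2$. For $i<k$, set $K_{ki}=u_i$ if $i$ and $k$ lie in the same block, and $K_{ki}=t_kt_i$ otherwise.

The matrix $K+K^\top-tt^\top$ is block diagonal. It has the entry $r$ at the $r$-th regular index and the submatrix $u_i(I+\mathbf 1\mathbf 1^\top)$ on each block. Hence (C) holds.

**The weights.** Let $\varepsilon_j=4^{-j}\varepsilon$ for $j\le J$, and let $\varepsilon_{J+1}=0$. Put weight $\varepsilon_j-\varepsilon_{j+1}$ on the largest index of $\mathcal B_j$ and weight $1-\varepsilon$ on $N-1$. Since $u_i\ge m^2/2$ on the blocks and $u_{N-1}\ge N_0^2/2$, the bound on $\rho$ follows.

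**The dual recursion.** The H-dual visits the indices in decreasing order, as

$$\mathcal R_0,\ \mathcal B_0,\ \mathcal R_1,\ \mathcal B_1,\ \dots,\ \mathcal B_J,\ \mathcal R_{J+1},$$

where the $\mathcal R_j$ are stretches of regular indices. The tilt $c_i$ is $\varepsilon_j$ on $\mathcal R_j$ and $\varepsilon_{j+1}$ on $\mathcal B_j$. By (6), equation (5) takes two forms:

- At a regular index, it is (9).
- In a block, $q$ is constant. The velocity $-D_i$ starts from zero and changes by $q-e_i$ at each step.

In both cases, $\zeta_i+\gamma_i$ is determined by the preceding steps.

**The geometry.** Define angles $0<\alpha_0<\dots<\alpha_J=\pi/6$ by $\sin\alpha_j=\frac12(4\beta)^{j-J}$, and let $\alpha_{J+1}=\alpha_J$. For $0\le j\le J+1$, put

$$\tau_j=(\cos\alpha_j,\sin\alpha_j),\qquad\nu_j=(-\sin\alpha_j,\cos\alpha_j),\qquad F_j=\tfrac12\varepsilon4^{-J}\beta^{j-J}.$$

Then $F_{j+1}=\beta F_j$, and $F_j=\varepsilon_j\sin\alpha_j$ for $j\le J$. For $j<J$ we have $\varepsilon_{j+1}\ge2F_{j+1}\ge8F_j$, so

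$$\varepsilon_{j+1}\cos\alpha_k\ge4F_j\qquad\text{for }j<J\text{ and all }k.\tag{14}$$

Let $\xi_0=-F_0(\tau_0+\nu_0)$, $\xi_{J+1}=F_{J+1}\tau_J$, and $\xi_j=0$ for $1\le j\le J$. Vertices $V_0=0,V_1,\dots,V_{J+1}$ will be chosen along the run. We say that step $i$ *follows line $j$* if

$$\zeta_i=V_j+s_i\tau_j+h_i\nu_j,\qquad\gamma_i=\xi_j-\lambda_i\nu_j,\qquad h_i,\lambda_i\ge0,\quad h_i\lambda_i=0.\tag{15}$$

Given $\zeta_i+\gamma_i$, exactly one pair has this form. We call $V_j+s_i\tau_j$ the *foot* of $\zeta_i$ and $h_i$ its *height*.

**The run.** Start at $\zeta_N=0$ with $\gamma_N=(0,-1)$, so that $e_i=\gamma_i+c_i(0,1)$. On $\mathcal R_0$, take $\zeta_i=0$ and $\gamma_i=\varepsilon\gamma_N$. Then $e_i=q_i=0$ there, and (9) holds.

For $j=0,\dots,J$, let the first $n$ steps of $\mathcal B_j$ follow line $j$, and define $V_{j+1}$ to be the foot of the point reached. Let the remaining $M$ steps of $\mathcal B_j$, and all of $\mathcal R_{j+1}$, follow line $j+1$.

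We claim that, on entering $\mathcal B_j$, the coordinates for line $j$ satisfy

$$\tfrac12F_j\le\langle q-\xi_j,\tau_j\rangle\le F_j,\qquad|\langle q-\xi_j,\nu_j\rangle|\le F_j,\qquad s\ge0,\qquad0\le h\le M^2F_j.\tag{16}$$

This holds for $j=0$, where $q=0$ and $s=h=0$. Assume it for some $j\le J$. Then $\|q\|\le2F_j$ throughout $\mathcal B_j$. We follow the run through three stages.

*Stage 1: the first $n$ steps of $\mathcal B_j$.* The tangential acceleration is the constant

$$\langle q-\xi_j,\tau_j\rangle-\varepsilon_{j+1}\sin\alpha_j\in[F_j/4,\,F_j].$$

Thus $s$ increases by at least $n^2F_j/8$, and the final tangential speed is at least $nF_j/4$.

If $j<J$, then by (14) the normal acceleration, apart from $\lambda_i$, is at most $-2F_j$. The height does not increase, reaches zero within $M$ steps, and stays zero. Since $n>M$, the stage ends at $V_{j+1}$ with velocity parallel to $\tau_j$.

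*Stage 2: the last $M$ steps of $\mathcal B_j$.* Here and in Stage 3, $\langle e_i,\tau_{j+1}\rangle=F_{j+1}$. This component comes from the tilt if $j<J$, and from $\xi_{J+1}$ if $j=J$.

The incoming speed along $\tau_{j+1}$ is at least $nF_j/8=3MF_{j+1}$. Each step reduces it by at most $F_{j+1}+\|q\|\le2F_{j+1}$. The new coordinate $s$ therefore increases from $0$ to at least $M^2F_{j+1}$.

If $j<J$, the incoming velocity has a nonpositive component along $\nu_{j+1}$. By (14), the height remains zero.

*Stage 3: the stretch $\mathcal R_{j+1}$.* Let $U\le M^2$ be the value of $u$ on $\mathcal B_j$. Denote components along $\tau_{j+1}$ and $\nu_{j+1}$ by $\parallel$ and $\perp$. Initially $|q^\parallel|\le F_{j+1}/2$, and (9) gives

$$F_{j+1}-q_i^\parallel=\frac{u_{i-1}}{u_i}\big(F_{j+1}-q_{i+1}^\parallel\big).$$

Hence $|q_i^\parallel|\le F_{j+1}$ and $|D_i^\parallel|\le t_iF_{j+1}$. The total variation of $s$ in this stage is at most $UF_{j+1}\le M^2F_{j+1}$, so $s$ stays nonnegative.

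Suppose now that $j<J$, and let $U'$ be the value of $u$ on $\mathcal B_{j+1}$. Then $3\le U/U'\le4$. The preceding recursion gives $q^\parallel\in[F_{j+1}/2,F_{j+1}]$ at the end of the stage.

For the normal component, put $\mu=\varepsilon_{j+1}\cos\alpha_{j+1}\ge4F_j$. By (15),

$$e_i^\perp D_i^\perp=(\mu-\lambda_i)(h_{i+1}-h_i)\le\mu(h_{i+1}-h_i).$$

The stage starts at height zero, so Lemma 3 yields

$$\mu h_i+\tfrac12u_{i-1}(q_i^\perp)^2\le2UF_j^2.$$

Thus $h_i\le M^2F_{j+1}$ throughout, and $|q^\perp|\le4F_j\le F_{j+1}$ at the end. This proves (16) for $j+1$.

The advance $n^2F_j/8$ in Stage 1 exceeds the variation $M^2F_j$ in the stretch before it. The three stages therefore establish the following facts:

- **(a)** For $j\le J$, every step following line $j$ has its foot in $[V_j,V_{j+1}]$, and $\|V_{j+1}-V_j\|\ge M^2F_j$.
- **(b)** For $j<J$, these steps have height at most $M^2F_j$. For $j=0$, they have height zero.
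- **(c)** Every step following line $J+1$ has $s\ge0$.

**The function.** Let

$$\Omega=\{y\in\mathbb R^2:\ \langle(0,1),y\rangle\ge0,\ \ \langle\nu_j,y-V_j\rangle\ge0\text{ for }0\le j\le J\},$$

$$\varphi(y)=\iota_\Omega(y)+\big(\langle\xi_0,y-V_1\rangle\big)_++\big(\langle\xi_{J+1},y-V_{J+1}\rangle\big)_+.$$

We check that $\gamma_i\in\partial\varphi(\zeta_i)$, one term at a time.

Since the angles increase, the path through $V_0,\dots,V_J$, continued along $\tau_J$, lies in $\Omega$. By (a) and (c), it contains every foot. The inward normals defining $\Omega$ have positive pairwise inner products, so every $\zeta_i$ lies in $\Omega$. By (15), $-\lambda_i\nu_j$ belongs to the normal cone at $\zeta_i$.

The affine function in the second term is nonnegative on $[V_0,V_1]$. At a step following a later line, $\zeta_i-V_1$ is a nonnegative combination of the vectors $\tau_k$ and $\nu_k$. Each of these has nonpositive inner product with $\xi_0$. The second term therefore has subgradient $\xi_0$ at the steps following line $0$, and subgradient $0$ afterward.

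The affine function in the third term is nonnegative at the steps following line $J+1$, by (c). It is nonpositive at the steps following line $J$, by (a). At all earlier steps, (a) and (b) give

$$\langle\tau_J,\zeta_i-V_{J+1}\rangle\le h_i-\|V_{J+1}-V_J\|\le0.$$

This term also has the required subgradients.

For the initial point and $\mathcal R_0$, note that

$$\varepsilon\gamma_N=\xi_0-(\varepsilon\cos\alpha_0-F_0)\nu_0\in\partial\varphi(0).$$

Adding the normal vector $(1-\varepsilon)(0,-1)$ shows that $\gamma_N\in\partial\varphi(0)$ as well. By Lemma 1, we have constructed the run of $H_w^A$ on the envelope $f$ of $\varphi$.

**The rate.** We have $\varphi\ge0$ and $F_0\le1/(2N)$. Hence

$$f(y_0)-f_\star\le\tfrac12+\varphi(0)=\tfrac12+F_0\|V_1\|\le\tfrac12+\tfrac12n(n+1)F_0^2\le1.$$

The last step follows line $J+1$, so $\|\gamma_0\|\ge F_{J+1}=\frac12\beta\varepsilon4^{-J}$. This gives the bound on $\mathcal G(H_w^A)$. ∎

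### B.3 Choice of parameters

The blocks contain at most $25(J+1)\beta2^Jm$ indices in total.

For (ii), take

$$\beta=\lceil N^{1/J}\rceil,\qquad\varepsilon=1,\qquad m=\Big\lfloor\frac N{50(J+1)2^J\beta}\Big\rfloor.$$

For large $N$, Proposition 2 applies with $N_0\ge N/2$. It gives $\rho=O(\beta^2/N^2)$ and $\mathcal G(H_w^A)=\Omega(\beta^2)$.

For (iii), take

$$J=\big\lceil\sqrt{\log_2N}\,\big\rceil,\qquad\beta=2^J,\qquad\varepsilon=2^{-7J},\qquad m=\lfloor8^{-J}N\rfloor.$$

Then $\beta^J\ge N$, $m\to\infty$, and $N-N_0\le25(J+1)2^{-J}N=o(N)$. Also $\varepsilon/m^2=O(2^{-J}/N^2)$. Proposition 2 gives $\rho\le(2+o(1))/N^2$ and $\mathcal G(H_w^A)\ge2^{-16J-3}$. ∎

## C Proofs of Theorem 2 and Proposition 1

Put $a_i=u_i-t_i^2/2\ge0$. Since $t_i\ge1$,

$$\sum_{i\le k}a_i\le(k+1)u_k\le u_k^2.\tag{17}$$

Let $k_\star$ be the first index $k$ with $c_{k+1}^2\ge1/u_k$. It exists because $c_N=1$. By the definition of $\Gamma$,

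$$c_{k_\star}^2\le\Gamma,\qquad1/u_{k_\star}\le\Gamma\le1.\tag{18}$$

### C.1 The dual rate

**Lower bound.** Let $k$ attain the maximum defining $\Gamma$, and put $\theta=\sqrt\Gamma$. In dimension one, set $\zeta_N=0$ and $\gamma_i=\max\{c_i,\theta\}$, and define the other $\zeta_i$ by (9).

Then $e_i=(\theta-c_i)_+\in[0,\theta]$, so $q_i\in[0,\theta]$ and $0\le D_i\le t_i\theta$. As long as $c_i\ge\theta$, and in particular for $i>k$, we have $\zeta_i=0$. Thus $\ell:=-\zeta_0$ lies in $(0,\theta u_k]$. For

$$\varphi(y)=\iota_{(-\infty,0]}(y)+\theta\,(y+\ell)_+,\tag{19}$$

we have $\gamma_i\in\partial\varphi(\zeta_i)$ for every $i$. By Lemma 1, this is a run of the H-dual. Its final gradient is $\theta$, and its initial gap is $\frac12+\theta\ell\le\frac32$. Hence $\mathcal G(H_w^A)\ge\Gamma/3$.

**A nonincreasing energy.** For an arbitrary run, define

$$\Phi_i(y)=\varphi(y)-\varphi(\zeta_N)+c_i\langle\gamma_N,\zeta_N-y\rangle,$$

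$$b_i=\langle\gamma_N,\zeta_N-\zeta_i\rangle,\qquad E_i=\Phi_i(\zeta_i)+\tfrac12u_{i-1}\|q_i\|^2.$$

We claim that $E_i\le0$ and $b_i\ge0$ for all $i$. By (2), these quantities are continuous in $w$, so we may assume $w_{N-1}>0$.

The claim holds at $i=N$. Assume it at $i+1$. Since $e_i\in\partial\Phi_i(\zeta_i)$,

$$\Phi_i(\zeta_i)\le\Phi_i(\zeta_{i+1})-\langle e_i,D_i\rangle=\Phi_{i+1}(\zeta_{i+1})-w_ib_{i+1}-\langle e_i,D_i\rangle.$$

Lemma 3 gives $E_i\le E_{i+1}\le0$. The subgradient inequality at $\zeta_N$ then gives $0\ge\Phi_i(\zeta_i)\ge-(1-c_i)b_i$. Since $c_i<1$, we obtain $b_i\ge0$, proving the claim.

**Upper bound.** If the initial gap is zero, the method does not move. Otherwise, rescale so that $f(y_0)-f_\star=\frac12$. Then $\|\gamma_N\|\le1$, and $b_j\ge0$ implies $\Phi_m(\zeta_j)\ge-\frac12$ for all $j$ and $m$.

Put $\eta=2\sqrt\Gamma$ and $m=\max\{k_\star,1\}$. The assumptions on $t$ give $u_0\le2$ and $u_k\le4u_{k-1}$ for $k\ge1$. Hence (18) implies $c_m\le\eta$ and $1/u_{m-1}\le\eta^2$. From $E_m\le0$ we also get $\|q_m\|\le\eta$.

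For this base, $D_i=a_ip_i+\frac{t_i}2(q_i+q_{i+1})$ and $t_ip_i=q_i-q_{i+1}$. Therefore, for $0\le j\le m$,

$$Z_j:=\tfrac12\|q_j\|^2+\sum_{i=j}^{m-1}a_i\|p_i\|^2=\tfrac12\|q_m\|^2+\sum_{i=j}^{m-1}\langle D_i,p_i\rangle.$$

Define $Z\ge0$ by $\frac12Z^2=\max_{j\le m}Z_j$. Cauchy–Schwarz and (17) give

$$\sum_{l\le i}\|D_l\|\le2u_iZ\qquad(i<m).$$

Now apply Lemma 2. By (6), $p_m=(e_m-q_m)/u_{m-1}$, and by definition $B_{j,m}=\Phi_m(\zeta_j)-\Phi_m(\zeta_m)+\langle e_m,\zeta_m-\zeta_j\rangle$. For $j<m$, we obtain

$$Z_j\le\frac{E_m-\Phi_m(\zeta_j)-\langle q_m,\zeta_m-\zeta_j\rangle}{u_{m-1}}+\sum_{i=j}^{m-1}\frac{w_i}{u_i}\|\zeta_{i+1}-\zeta_j\|\le\tfrac12\eta^2+4\eta Z.$$

The final bound also holds for $j=m$. Thus $Z\le(4+\sqrt{17})\eta$, and

$$\|\gamma_0\|^2\le Z^2\le66\eta^2=264\,\Gamma.$$

With our normalization, this is the required upper bound.

### C.2 The primal rate

**Lower bound.** Fix $k$ with $c_{k+1}>0$. Take

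$$\theta=\tfrac12\min\{1/u_k,\,c_{k+1}\},\qquad\varphi(x)=\iota_{[0,\infty)}(x)+\theta x,\qquad x_0=1.$$

The minimizer is $0$, and $f(x)=\theta x-\theta^2/2$ for $x\ge\theta$.

If the gradients through index $i$ all equal $\theta$, then (12) gives

$$u_i(1-z_i)=\theta\sum_{l\le i}(u_l+t_lu_{l-1})\le\theta\sum_{l\le i}(u_l^2-u_{l-1}^2)=\theta u_i^2.$$

For $i\le k$, this makes $z_i\ge\frac12$, where $\theta$ is indeed a subgradient. By (2), these are the actual iterates. All later $z_i$ are nonnegative because they lie in the domain of $\varphi$. Hence $x_N\ge c_{k+1}/2\ge\theta$ and $f(x_N)\ge\theta c_{k+1}/4$. Therefore

$$\mathcal P(H_w)\ge\tfrac14\min\{c_{k+1}/u_k,\ c_{k+1}^2\}.\tag{20}$$

At an index attaining $\Gamma$, this is at least $\Gamma^{3/2}/4$.

**Upper bound.** Let $R=\|x_0-x_\star\|$. For the base (8), inequality (13) becomes

$$u_k(\varphi(z_k)-f_\star)+\tfrac12\|v_{k+1}-x_\star\|^2+\sum_{i\le k}a_i\|g_i\|^2\le\tfrac12R^2.$$

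Equation (12) gives

$$u_kz_k=\sum_{i\le k}\Big(\frac{t_i}2(v_i+v_{i+1})-a_ig_i\Big).$$

These two displays and (17) imply $\|z_k-x_\star\|\le2R$.

For any $k$, put $x'=c_kx_\star+\sum_{i\ge k}w_iz_i$. Then $\|x_N-x'\|\le2c_kR$ and $f(x')-f_\star\le\frac12R^2\sum_{i\ge k}w_i/u_i$. The function $\sqrt{2(f-f_\star)}$ is $1$-Lipschitz, since $\|\nabla f\|^2\le2(f-f_\star)$. It follows that

$$\sqrt{\mathcal P(H_w)}\le2c_k+\Big(\sum_{i\ge k}\frac{w_i}{u_i}\Big)^{1/2}.\tag{21}$$

Taking $k=k_\star$ gives $\mathcal P(H_w)\le9\Gamma$. The last assertion of Theorem 2 follows from the four bounds and $264\cdot4^{2/3}<700$. ∎

### C.3 Proof of Proposition 1

Here $t_i=1$ and $c_i=i/N$. Equation (9) reads $D_i=e_i$, which is (3).

**The primal rate.** With $z_{-1}=x_0$,

$$\varphi(z_k)-f_\star\le\langle z_{k-1}-z_k,z_k-x_\star\rangle\le\tfrac12\|z_{k-1}-x_\star\|^2-\tfrac12\|z_k-x_\star\|^2.$$

Summing and applying Jensen's inequality gives $\mathcal P(H)\le1/N$. For the function in Appendix C.2 with $\theta=1/(N+2)$, we have $x_N=1-\theta(N+1)/2$ and $f(x_N)=\theta/2$. Thus $\mathcal P(H)\ge1/(N+2)$.

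**The dual lower bound.** Use (19) with $\theta=(2/N)^{1/3}$. Now $\ell=\sum_{i\ge0}(\theta-i/N)_+\le\theta+N\theta^2/2$, so the initial gap is at most $\frac32+\theta^2$. Hence $1/\mathcal G(H^A)\le3\theta^{-2}+2$.

**The dual upper bound.** We may assume $\gamma_N\ne0$. Rescale so that $\|\gamma_N\|=1$, and let $\theta=\|\gamma_0\|$. Monotonicity of $\partial\varphi$ gives $\langle\gamma_{i+1}-\gamma_i,D_i\rangle\ge0$, that is,

$$\|e_i\|^2\le\langle e_{i+1},e_i\rangle+\tfrac1N\langle\gamma_N,e_i\rangle.$$

This has two consequences. First, $\|e_i\|\le\|e_{i+1}\|+1/N$, so $\theta\le1$ and $\|e_i\|\ge(\theta-i/N)_+$. Second, since $\langle\gamma_N,e_i\rangle=b_i-b_{i+1}$, summation gives $\frac12\|e_i\|^2\le b_i/N$. Therefore

$$\varphi(\zeta_N)-\varphi(\zeta_0)\ge\sum_{i<N}\langle\gamma_i,D_i\rangle=\sum_{i<N}\|e_i\|^2+\frac1N\sum_{i=1}^{N-1}b_i\ge\frac32\Big(\frac{\theta^2}2+\sum_{i\ge1}\Big(\theta-\frac iN\Big)_+^2\Big).$$

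The trapezoidal rule overestimates the integral of a convex function. The last expression is thus at least $\frac32\int_0^\infty(\theta-s/N)_+^2\,ds=N\theta^3/2$. By (2), the initial gap is at least $(1+N\theta^3)/2$, and

$$\mathcal G(H^A)\le\max_{\theta\ge0}\frac{\theta^2}{1+N\theta^3}=\frac13\Big(\frac2N\Big)^{2/3}.\qquad∎$$

## D Omitted parts of Section 4

**Derivation of (11).** The flow (10) has the form $\dot X(t)=-\int_0^tH(t,s)\nabla f(X(s))\,ds$ with $H(t,s)=(s/t)^r$. Let $c(t)=t^2/T^2$, so that $\bar X=X(T)-\int_0^Tc(t)\dot X(t)\,dt$.

Extend the kernel to $T<t<T+1$ by setting $H(t,s)=-\int_s^Tc(a)H(a,s)\,da$ for $s<T$, and $H(t,s)=0$ for $s>T$. The extended flow ends at $X(T+1)=\bar X$.

Its H-dual has kernel $H(T+1-s,T+1-t)$ and remains at $y_0$ for one unit of time. After shifting time by $1$, it satisfies

$$\dot Y(t)=-\int_0^t\Big(\frac{T-t}{T-s}\Big)^r\big(\nabla f(Y(s))-c(T-s)\nabla f(y_0)\big)\,ds.$$

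Differentiating gives (11).

**Proof of Theorem 3.** Fix $\theta\in(0,\frac12)$, take $y_0=0$, and first let $f'(y)=\max\{\theta,1+Ly\}$. All asymptotic notation below refers to $L\to\infty$. Put $k(t)=(1-t/T)^2$, and choose $t_1\in(0,T)$ with $k(t_1)=2\theta$.

As long as $1+LY>\theta$, the tracking error $E=1+LY-k$ satisfies

$$\ddot E+\frac r{T-t}\dot E+LE=\frac{2(r-1)}{T^2},\qquad E(0)=0,\quad\dot E(0)=\frac2T.$$

The friction is nonnegative, so $(\dot E^2+LE^2)^{1/2}\le2r/T$. For large $L$, we have $|E|<\theta$, and this regime lasts through $t_1$. Consequently, $Y$ and $\dot Y$ are $O(1/L)$ on $[0,t_1]$.

Let $V(y)=(1-\theta+Ly)_+^2/(2L)$, so that $V'=f'-\theta$. On $[t_1,T)$,

$$\frac d{dt}\Big(\tfrac12\dot Y^2+V(Y)\Big)\le(k-\theta)\dot Y\le\theta|\dot Y|.$$

This energy is $O(1/L)$ at $t_1$, so $|\dot Y(t)|\le\theta(t-t_1)+o(1)$ there. Hence $Y(T)$ exists, and on all of $[0,T]$,

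$$|Y|\le\tfrac12\theta(T-t_1)^2+o(1)=\theta^2T^2+o(1).$$

Put $\ell=2\theta^2T^2$, and redefine $f'(y)=(\theta+L(y+\ell))_+$ for $y<-\ell$. For large $L$, the trajectory is unchanged. The new function is convex and $L$-smooth and has a minimizer. Moreover,

$$f'(Y(T))\ge\theta,\qquad f(y_0)-f_\star=2\theta^3T^2+o(1).$$

The ratio of $\frac12|f'(Y(T))|^2$ to the initial gap is therefore at least $1/(4\theta T^2)-o(1)$. Choosing $\theta$ small and then $L$ large makes it exceed $C$. ∎

## E Limitations

The results concern averages of the points $x_k^+$ with fixed nonnegative weights, and the transfer of guarantees from function values to gradients. Theorem 1(i) is stated in terms of the certified rate $\rho$. A two-sided comparison of true worst-case rates is proved only for the family (8) with $t_k\ge1$ and $t_k^2\le2u_k$. We have not optimized the constants in Theorems 1 and 2, and the bound in Theorem 1(iii) is informative only for very large $N$.
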